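\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Learning Rate Bound for\\ Distributed Probabilistic Bisection Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of A.~Tsiligkaridis and T.~Tsiligkaridis on distributed probabilistic bisection with social learning. The theorem says that every agent's belief at the target grows with exponent at least $K$, the average of the agents' channel capacities weighted by centrality. Our proof follows only the largest and the smallest belief in the network. The largest has exponent at least $K$ by the law of large numbers. The exponent $L$ of the smallest then satisfies $L\geq\theta K+(1-\theta)L$ for some $\theta>0$, and so $L\geq K$. Unlike earlier arguments, this one uses neither the explicit solution of the belief recursion nor the convergence theorem for Markov chains.
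\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed bisection search, agents on a graph cooperate to locate a point $X^*$ from unreliable answers to yes/no questions. Searches of this type arise in stochastic root finding \cite{Waeber:2011} and target localization \cite{Tsiligkaridis:2014}. In the algorithm of Tsiligkaridis and Tsiligkaridis \cite{Source}, each agent asks on which side of its posterior median the target lies, applies Bayes' rule, and takes a weighted geometric mean of the beliefs in its neighborhood. The main theorem of \cite{Source} bounds from below the exponential rate at which each belief grows at $X^*$.

Geometric averaging has been studied extensively for finitely many hypotheses. Learning rates were obtained by Lalitha, et al.\ \cite{Lalitha:2014}, Shahrampour, et al.\ \cite{Shahrampour:2014}, and Nedi\'c, et al.\ \cite{Nedic:2015}, and a concise account is given by Kayaalp, et al.\ \cite{Kayaalp:2022}. Adaptive queries were recently treated in \cite{Tsiligkaridis:2026}. These analyses rest on the convergence of powers, or products, of the interaction matrices.

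Probabilistic bisection originates with Horstein \cite{Horstein:1963}. For one agent, its optimality under entropy loss is due to Jedynak, et al.\ \cite{Jedynak:2012}, and its exponential convergence to Waeber, et al.\ \cite{Waeber:2013}. A decentralized version with arithmetic averaging was analyzed in \cite{Tsiligkaridis:2015}. For geometric averaging, the proof in \cite{Source} proceeds as in \cite{Lalitha:2014}: it expands a log-belief as a sum over all past responses, and then replaces the matrix powers in that sum by their limit.

Our contribution is a simpler proof of the same theorem. First, we show that the best informed agent learns at the claimed rate, using the weighted sum of log-beliefs considered in \cite{Tsiligkaridis:2015}. Second, we transfer this rate to the worst informed agent with one scalar inequality. The only tools are the inequality of arithmetic and geometric means (AM--GM), the strong law of large numbers for coin flips, and the positivity of one power of the interaction matrix. Finally, we compare the argument with the shortest one that can be assembled from earlier work.

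\section{Problem Formulation}
\label{sec:problem}

The model is that of \cite{Source}. A target $X^*\in[0,1]$ is sought by $N$ agents. At time $t$, agent $i$ holds a probability density $p_{i,t}$ on $[0,1]$ with median $\hat X_{i,t}$. It asks for the bit $Z_{i,t}=I(X^*\leq\hat X_{i,t})$ and receives
\begin{equation*}
Y_{i,t+1}=\begin{cases}
Z_{i,t} & \text{with probability } 1-\epsilon_i,\\
1-Z_{i,t} & \text{with probability } \epsilon_i.
\end{cases}
\end{equation*}
Each agent's errors are independent over time; independence between agents will not be needed. With $0\log_2 0=0$, the capacity of this binary symmetric channel is
\begin{equation}\label{eq:capacity}
C(\epsilon_i)=(1-\epsilon_i)\log_2\bigl(2(1-\epsilon_i)\bigr)+\epsilon_i\log_2(2\epsilon_i).
\end{equation}

The likelihood $l_{i,t}(x)$ of the response is $1-\epsilon_i$ if $Y_{i,t+1}=I(x\leq\hat X_{i,t})$, and $\epsilon_i$ otherwise. Each side of the median has mass $1/2$, so $\int_0^1p_{i,t}(x)l_{i,t}(x)\,dx=1/2$. Thus the function $\tilde p_{i,t}$ in Algorithm~\ref{alg:main} is a probability density.

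The agents interact through an irreducible, aperiodic, row-stochastic matrix $\bA$. Its stationary distribution is the probability vector $\bv$ with $\bv^T\bA=\bv^T$. Such a matrix has a power $\bA^m$, $m\geq1$, whose entries are all positive.\footnote{This standard fact concerns only walks in the graph of $\bA$. The lengths of the closed walks at node $1$, including $0$, are closed under addition and have greatest common divisor $1$. By B\'ezout's identity they include two consecutive integers $k,k+1$, and hence every integer $n\geq k^2$. So any node can reach any other, by way of node $1$, in exactly $m=k^2+2N$ steps.}

The initial densities are finite and positive everywhere, which makes the denominator in (\ref{eq:pool}) positive.\footnote{This is clear if $0<\epsilon_i<1$ for all $i$. If some $\epsilon_i$ is $0$ or $1$, then almost surely all beliefs remain positive at the points that lie on the same side as $X^*$ of every query made so far. These points form an interval of positive length.}

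\begin{algorithm}[ht]
\caption{Distributed probabilistic bisection \cite{Source}}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$t=0,1,2,\dots$}
\STATE \underline{Stage 1}: Every agent $i$ queries at $\hat X_{i,t}$, observes $Y_{i,t+1}$, and forms
\begin{equation}\label{eq:bayes}
\tilde p_{i,t}(x)=2\,l_{i,t}(x)\,p_{i,t}(x).
\end{equation}
\STATE \underline{Stage 2}: Every agent $i$ pools the beliefs of its neighbors:
\begin{equation}\label{eq:pool}
p_{i,t+1}(x)=\frac{\prod_{j}\tilde p_{j,t}(x)^{A_{i,j}}}{\int_0^1\prod_{j}\tilde p_{j,t}(u)^{A_{i,j}}\,du}.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
\label{sec:analysis}

We now prove Theorem~1 of \cite{Source}, which says that $p_{i,t}(X^*)\geq2^{tK-o(t)}$ throughout the network. Inequalities between vectors are entrywise.

\begin{theorem}[Tsiligkaridis and Tsiligkaridis]\label{thm:main}
Let $\bA$ be an irreducible, aperiodic stochastic matrix with stationary distribution $\bv$, and let $p_{i,0}(X^*)>0$ for every $i$. Then, almost surely, every agent $i$ satisfies
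\begin{equation*}
\liminf_{t\to\infty}\frac{\log_2p_{i,t}(X^*)}{t}\;\geq\;K:=\sum_{j=1}^Nv_jC(\epsilon_j).
\end{equation*}
\end{theorem}

\begin{proof}
Let $\bq_t$ and $\bw_t$ be the vectors with entries $q_{j,t}=\log_2p_{j,t}(X^*)$ and $w_{j,t}=\log_2(2l_{j,t}(X^*))$. The variable $w_{j,t}$ equals $\log_2(2\epsilon_j)$ if the response is wrong, and $\log_2(2(1-\epsilon_j))$ if it is right. So for each $j$ these variables are i.i.d., with mean $C(\epsilon_j)$ by (\ref{eq:capacity}). Almost surely they are all at least $-b$, for a constant $b\geq0$.

By AM--GM, the denominator in (\ref{eq:pool}) is at most $\int_0^1\sum_jA_{i,j}\tilde p_{j,t}(u)\,du=1$. Taking logarithms at $x=X^*$ gives
\begin{equation}\label{eq:step}
\bq_{t+1}\geq\bA(\bq_t+\bw_t).
\end{equation}
Write $q_t^{\max}$ and $q_t^{\min}$ for the largest and smallest entries of $\bq_t$. We must show that $L:=\liminf_{t}q_t^{\min}/t$ is at least $K$.

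\smallskip
\emph{The best informed agent.} Multiplying (\ref{eq:step}) by $\bv^T$ gives $\bv^T\bq_{t+1}\geq\bv^T\bq_t+\bv^T\bw_t$. Hence, by the strong law of large numbers for each agent, almost surely
\begin{equation}\label{eq:best}
q_t^{\max}\;\geq\;\bv^T\bq_t\;\geq\;\bv^T\bq_0+\sum_{s<t}\bv^T\bw_s\;=\;tK+o(t).
\end{equation}

\emph{The worst informed agent.} By (\ref{eq:step}), $\bq_{t+1}\geq\bA\bq_t-b\one$. Thus $q_t^{\min}$ falls by at most $b$ per round, so $L\geq-b$. Also $\bq_{t+m}\geq\bA^m\bq_t-mb\one$. Let $\theta\in(0,1)$ be a lower bound for the entries of $\bA^m$. Each entry of $\bA^m\bq_t$ is an average of the entries of $\bq_t$ in which $q_t^{\max}$ has weight at least $\theta$. Therefore
\begin{equation}\label{eq:worst}
q_{t+m}^{\min}\;\geq\;\theta\,q_t^{\max}+(1-\theta)\,q_t^{\min}-mb.
\end{equation}
Divide by $t$, take lower limits, and use (\ref{eq:best}):
\begin{equation*}
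L\;\geq\;\theta K+(1-\theta)L.
\end{equation*}
Since $L>-\infty$, either $L=+\infty$ or we may subtract $(1-\theta)L$ and divide by $\theta$. In both cases $L\geq K$.
\end{proof}

The best informed agent may change from round to round. This does no harm, because after $m$ rounds every agent has given weight at least $\theta$ to every other. The size of $\theta$ is also immaterial, since it cancels in the last line. For this reason $\bA^m$ need not be close to its limit.

The same two inequalities give a bound at finite times. Let $S_t=q_0^{\min}+\sum_{s<t}\bv^T\bw_s$ and $g_t=S_t-q_t^{\min}$. We have $q_t^{\max}\geq S_t$ by (\ref{eq:best}), and $S_{t+1}\leq S_t+1$ because $w_{j,t}\leq1$. Then (\ref{eq:worst}) gives $g_{t+m}\leq(1-\theta)g_t+m(b+1)$, while $g_t\leq m(b+1)$ for $t<m$. By induction $g_t\leq m(b+1)/\theta$. That is, almost surely,
\begin{equation*}
\log_2p_{i,t}(X^*)\;\geq\;S_t-\frac{m(b+1)}{\theta}\qquad\text{for all $i$ and $t$.}
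\end{equation*}
A bounded lag of this kind is known for finitely many hypotheses, with a constant expressed through the spectral gap \cite{Shahrampour:2014}.

\section{Comparisons}
\label{sec:comparison}

The algorithm is unchanged, so we refer to \cite{Source} for simulations and compare only the proofs. Inequality (\ref{eq:step}) and its derivation are taken from \cite{Source}. From that point, the original proof solves the recursion, obtaining
\begin{equation}\label{eq:unrolled}
\bq_t\geq\bA^t\bq_0+\sum_{\tau=1}^t\bA^\tau\bw_{t-\tau}.
\end{equation}
It then cites the convergence theorem $\bA^\tau\to\one\bv^T$, fixes a tolerance $\delta$, and cuts the sum at a corresponding time $T(\delta)$. Three error terms are bounded before the law of large numbers is applied.

The shortest alternative known to us is to treat (\ref{eq:unrolled}) as log-belief ratios are treated in \cite[Lemmas 1--2]{Shahrampour:2014}, \cite[Lemma 3]{Nedic:2015} and \cite[Sec.~III-A]{Kayaalp:2022}; see also \cite{Tsiligkaridis:2026}. One replaces every $\bA^\tau$ by $\one\bv^T$ and bounds the total error by a multiple of $\sum_{\tau\leq t}\|\bA^\tau-\one\bv^T\|$. This removes the cutoff. It still needs the expansion (\ref{eq:unrolled}), an estimate of the error sum, and the convergence theorem or its geometric form. The proof in Section~\ref{sec:analysis} replaces all three by (\ref{eq:worst}).

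The averaging estimate behind (\ref{eq:worst}) is classical. It goes back to Markov and is closely related to Doeblin's minorization condition. It opens a standard elementary proof of the convergence theorem \cite[Sec.~4.1]{Kemeny:1960}, which goes on to pair it with the corresponding estimate for the maximum, iterate the resulting contraction, and identify the limit. Our proof needs none of those further steps, so it is not that theorem reproved in place. What we add is the observation that the opening estimate, applied directly to the log-beliefs, already gives the full constant $K$.

Two other ideas have precedents. The sum $\bv^T\bq_t$ in (\ref{eq:best}) was bounded from below in terms of capacities in \cite{Tsiligkaridis:2015}, for arithmetic averaging. Passing a rate from one well informed agent to the rest also occurs in Mitra, et al.\ \cite{Mitra:2019}, where that agent is fixed and beliefs are pooled by taking minima.

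\section{Conclusion}

We have proved the learning rate bound of \cite{Source}, with the same hypotheses and the same constant, by comparing the best and worst informed agents. The identity $\bv^T\bA=\bv^T$ supplies the value of the exponent, and one positive power of $\bA$ extends it to every agent. The proof discards the gain from the denominator in (\ref{eq:pool}). Determining the exact growth rate would require an estimate of that gain, which we have not attempted.

\begin{thebibliography}{99}

\bibitem{Waeber:2011}
R.~Waeber, P.~I. Frazier, and S.~G. Henderson,
``A Bayesian Approach to Stochastic Root Finding,''
in \emph{Proceedings of the Winter Simulation Conference}, 2011.

\bibitem{Tsiligkaridis:2014}
T.~Tsiligkaridis, B.~M. Sadler, and A.~O. Hero III,
``Collaborative 20 Questions for Target Localization,''
\emph{IEEE Transactions on Information Theory}, vol.~60, no.~4, pp.~2233--2252, 2014.

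\bibitem{Source}
A.~Tsiligkaridis and T.~Tsiligkaridis,
``Distributed Probabilistic Bisection Search Using Social Learning,''
in \emph{Proceedings of IEEE ICASSP}, 2017, pp.~4069--4073. arXiv:1608.06007.

\bibitem{Lalitha:2014}
A.~Lalitha, T.~Javidi, and A.~D. Sarwate,
``Social Learning and Distributed Hypothesis Testing,''
\emph{IEEE Transactions on Information Theory}, vol.~64, no.~9, pp.~6161--6179, 2018. arXiv:1410.4307.

\bibitem{Shahrampour:2014}
S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie,
``Distributed Detection: Finite-Time Analysis and Impact of Network Topology,''
\emph{IEEE Transactions on Automatic Control}, vol.~61, no.~11, pp.~3256--3268, 2016. Numbering as in arXiv:1409.8606.

\bibitem{Nedic:2015}
A.~Nedi\'c, A.~Olshevsky, and C.~A. Uribe,
``Nonasymptotic Convergence Rates for Cooperative Learning over Time-Varying Directed Graphs,''
in \emph{Proceedings of the American Control Conference}, 2015. Numbering as in arXiv:1410.1977.

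\bibitem{Kayaalp:2022}
M.~Kayaalp, Y.~\.Inan, E.~Telatar, and A.~H. Sayed,
``On the Arithmetic and Geometric Fusion of Beliefs for Distributed Inference,''
arXiv:2204.13741, 2022.

\bibitem{Tsiligkaridis:2026}
T.~Tsiligkaridis,
``Pathwise Information Certificates for Decentralized Adaptive Sensing,''
arXiv:2610.10362, 2026.

\bibitem{Horstein:1963}
M.~Horstein,
``Sequential Transmission Using Noiseless Feedback,''
\emph{IEEE Transactions on Information Theory}, vol.~9, no.~3, pp.~136--143, 1963.

\bibitem{Jedynak:2012}
B.~Jedynak, P.~I. Frazier, and R.~Sznitman,
``Twenty Questions with Noise: Bayes Optimal Policies for Entropy Loss,''
\emph{Journal of Applied Probability}, vol.~49, no.~1, pp.~114--136, 2012.

\bibitem{Waeber:2013}
R.~Waeber, P.~I. Frazier, and S.~G. Henderson,
``Bisection Search with Noisy Responses,''
\emph{SIAM Journal on Control and Optimization}, vol.~51, no.~3, pp.~2261--2279, 2013.

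\bibitem{Tsiligkaridis:2015}
T.~Tsiligkaridis, B.~M. Sadler, and A.~O. Hero III,
``On Decentralized Estimation with Active Queries,''
\emph{IEEE Transactions on Signal Processing}, vol.~63, no.~10, pp.~2610--2622, 2015. arXiv:1312.7847.

\bibitem{Kemeny:1960}
J.~G. Kemeny and J.~L. Snell,
\emph{Finite Markov Chains}, Van Nostrand, Princeton, NJ, 1960.

\bibitem{Mitra:2019}
A.~Mitra, J.~A. Richards, and S.~Sundaram,
``A New Approach to Distributed Hypothesis Testing and Non-Bayesian Learning: Improved Learning Rate and Byzantine-Resilience,''
arXiv:1907.03588, 2019.

\end{thebibliography}

\end{document}
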